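# A computable group SCAD oracle estimator with nearly as many relevant variables as observations, for correlated Gaussian designs and diverse coefficient curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Group SCAD regression selects transcription factors (TFs) with time-varying effects on gene expression. Wang, Chen and Li (2007) proved its oracle property for a fixed number of TFs and fixed knots. With $n$ genes, $K$ candidate TFs and $s$ relevant ones, the usual guarantees for computing the oracle solution need $n$ of order $s\log(K/s)$. The oracle itself needs only $n\ge s$.

**Results:** For every fixed $\varepsilon>0$, we give a polynomial-time procedure that returns the oracle estimator with high probability when $s\le(1-\varepsilon)n$. The design is Gaussian. Its covariance is unknown apart from fixed bounds on the eigenvalues. The errors may have any distribution and dependence, provided they are independent of the design and their matrix of spline coefficients has full rank. With $q$ basis functions, we require $n\gtrsim(q+\log K)\log n$ and a lower bound on the effective rank of each set of relevant curves. This bound holds with high probability for randomly oriented curves when $q\gtrsim\log K$ and their sizes exceed a multiple of $\sqrt{q/n}$ noise units. Under the usual conditions on the penalty level and the smallest signal, the output is a strict local minimizer of the group SCAD criterion.

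**Conclusions:** Under these assumptions the oracle property is computationally attainable at every ratio $s/n$ below one, without an irrepresentable condition. The limit one cannot be raised.

## 1 INTRODUCTION

A time course experiment records a curve of expression levels for each gene. Regressing these curves on TF binding scores shows which TFs act during a biological process, and when. Wang, Chen and Li (2007) expanded the effects in B-splines and applied the SCAD penalty of Fan and Li (2001) to each group of coefficients. Their Theorem 1 states that this group SCAD (gSCAD) estimator removes the irrelevant TFs and is asymptotically normal on the others. It assumes independent and identically distributed observations, fixed knots and a fixed number of TFs.

The theory has since been extended to growing spline spaces and repeated measurements (Wang, Li and Huang, 2008). Related results allow many more covariates than observations (Wei et al., 2011; Guo et al., 2015; Fan and Reimherr, 2017). Showing that the oracle estimator is a local minimizer (Kim, Choi and Oh, 2008) does not show how to find it. Guarantees for computed solutions (Fan et al., 2014; Loh and Wainwright, 2017) use restricted eigenvalue or restricted convexity conditions. For Gaussian designs these are verified when $n$ exceeds a multiple of $s\log(K/s)$.

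Fewer observations can suffice when the coefficient vectors point in different directions. Obozinski et al. (2011) quantified this for the group Lasso, assuming an irrepresentable condition and $s<n/2$. Without noise, the MUSIC method needs only $n=s+1$ if all $s$ vectors are linearly independent (Feng and Bresler, 1996), which requires at least $s$ basis functions. Extensions to rank $r<s$ were given by Davies and Eldar (2012), Lee et al. (2012), Kim, Lee and Ye (2012) and Kim and Chung (2016). In the rank-deficient case their guarantees rest on near-isometry conditions or isotropic random designs. For the latter, Blanchard and Davies (2012) obtained the order $s(1+r^{-1}\log K)$. Covariance methods can identify even larger supports, but they treat the coefficients as random (Khanna and Murthy, 2017).

In this article the coefficient curves are fixed, their rank can be as small as a multiple of $\log K$, and their sizes can differ by arbitrary factors. The design is Gaussian, with an unknown covariance of any fixed condition number. Under an effective rank condition on the curves, we compute the oracle estimator for $s$ up to $(1-\varepsilon)n$. To our knowledge, no earlier polynomial-time guarantee covers this setting, even as the noise tends to zero.

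The difficulty is that an irrelevant TF can be strongly correlated with the response, while only about $\varepsilon n$ false selections can be afforded. We run two noisy gradient iterations on disjoint data. Neither need converge, but their row-wise inner products estimate the squared sizes of the true coefficients. The idea of estimating quadratic functionals through polynomials in an unknown covariance is taken from Kong and Valiant (2018). We combine it with hard thresholding on enlarged supports (Blumensath and Davies, 2009; Jain et al., 2014) and with the orthonormalized residuals of Davies and Eldar (2012).

Section 2 describes the model. Section 3 gives the procedure and the theorem, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2 FUNCTIONAL RESPONSE MODEL WITH CORRELATED BINDING SCORES

The expression of gene $i$ at time $t_j$ is
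$$y_{ij}=\sum_{k=1}^K X_{ik}\beta_k(t_j)+\epsilon_{ij},\qquad i\le n,\quad j\le T.$$
As in the theorem of Wang, Chen and Li (2007), the overall mean is taken to be zero. We assume that
$$\text{the rows of }X\text{ are independent }N(0,\Sigma),\qquad \kappa^{-1}I\preceq\Sigma\preceq I. \tag{1}$$
The procedure uses $\kappa$ but not $\Sigma$.

We treat the errors as fixed numbers. The results therefore apply, by conditioning, to random errors that are independent of $X$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. A set used as a subscript selects columns of a design matrix and rows of a coefficient matrix.

## 3 METHODS OF VARIABLE SELECTION WITH MANY RELEVANT FACTORS

### 3.1 Reduction by B-splines

Let $\varphi(t)\in\mathbb R^q$ be the B-spline basis. Let $\Phi$ have rows $\varphi(t_j)^\top$ and rank $q$. Multiplying the data on the right by $\Phi(\Phi^\top\Phi)^{-1}$ gives
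$$Y=XB+E,\qquad Y,E\in\mathbb R^{n\times q}.$$
Row $b_k$ of $B$ contains the spline coefficients of $\beta_k$. If $\beta_k$ is not a spline, it contains those of its least squares fit on the time grid.

Put $S=\{k:b_k\ne0\}$, $s=|S|$ and $\Gamma=E^\top E/n$. We assume that $\Gamma$ is nonsingular. The *effective rank* of $R\subseteq S$ is
$$d(R)=\operatorname{tr}\{B_R^\top B_R(\Gamma+B_R^\top B_R)^{-1}\}.$$
It is a soft count of the directions in which these curves exceed the noise. It increases with $B_R^\top B_R$ and decreases with $\Gamma$.

### 3.2 The group SCAD criterion

Put $\Psi=\Phi^\top\Phi/T$. Up to scaling and an additive constant, the gSCAD criterion is
$$Q(\Theta)=\frac1n\|(Y-X\Theta)\Psi^{1/2}\|_F^2+\sum_{k=1}^K p_\lambda(\|\Theta_k\|). \tag{2}$$
We use two properties of SCAD: $p_\lambda(x)=\lambda x$ for $0\le x\le\lambda$, and $p_\lambda$ is constant for $x\ge a\lambda$. The oracle estimator $\hat B^{\rm or}$ is the least squares fit on $X_S$, with zero rows outside $S$.

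### 3.3 Algorithm and tuning parameters

Choose a confidence parameter $\ell\ge\log(3K)$ and put
$$\omega=\max(q,C_0\ell).$$
The constants $C_0,C_1,\theta,J,m_0,\Lambda$ are fixed in the proof. Write $\operatorname{pol}(M)=M(M^\top M)^{-1/2}$. The map $\operatorname{clip}_r$ replaces each singular value $\sigma$ by $\min(\sigma,r)$, and $\Pi_D$ sets the rows outside $D$ to zero.

**Scores.** The inputs are a set $A$, a number $u\in[1,n]$ and $n_0$ training rows. Let the columns of $U$, computed from $X_A$ alone, be an orthonormal basis for the orthogonal complement of the columns of $X_A$. Put
$$N=n_0-|A|,\qquad Z=U^\top X_{A^c},\qquad \hat Y=\sqrt N\operatorname{pol}(U^\top Y).$$
Form $2J$ disjoint batches $(Z^{c}_j,\hat Y^{c}_j)$, for $c=1,2$ and $j\le J$, each with $\nu=\lfloor N/(2J)\rfloor$ rows. Let $m=\min(\lceil m_0u\rceil,K-|A|)$. Starting from $\Theta_0^c=0$, compute
$$
\begin{aligned}
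W_j^c&=\Theta_{j-1}^c+\nu^{-1}(Z_j^c)^\top\operatorname{clip}_{\Lambda\sqrt\nu}(\hat Y_j^c-Z_j^c\Theta_{j-1}^c),\\
f_{jk}&=\langle (W_j^1)_k,(W_j^2)_k\rangle,\\
D_j&=\text{the indices of the }m\text{ largest }f_{jk},\\
\Theta_j^c&=\operatorname{clip}_\Lambda(\Pi_{D_j}W_j^c).
\end{aligned}\tag{3}
$$
The score of $k\notin A$ is $\hat w_k=\max(f_{Jk},0)$ if $k\in D_J$, and zero otherwise.

**Search.** Let $u_i=n(\varepsilon/4)^{i-1}$, and let $i^*$ be the last index with $u_i\ge1$.

*Step 1.* Multiply $X$ and $Y$ on the left by the same uniformly random orthogonal matrix. Reserve $i^*$ validation blocks of $n_1=\lfloor\varepsilon n/(4i^*)\rfloor$ rows each. The other $n_0$ rows are the training rows. Set $A=\emptyset$. For $i=1,\dots,i^*$, perform Steps 2 and 3 with $u=u_i$.

*Step 2.* Give each $k\notin A$ credit zero, and repeat the following.

- Compute the scores for $(A,u)$. If $\sum_k\hat w_k\le\theta u\omega/(4n)$, go to Step 3.
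- Otherwise raise the credits at rates $\hat w_k$ until one reaches 1. Move the indices with credit 1 into $A$, and keep the other credits.
- If $|A|>(1-\varepsilon/2)n$, abandon the search and return zero.

*Step 3.* Let $\tilde B$ be the least squares fit on $X_A$ in the training rows, with zero rows outside $A$. Using validation block $i$, compute
$$\hat\Omega=n_1^{-1}(Y^{(i)}-X^{(i)}\tilde B)^\top(Y^{(i)}-X^{(i)}\tilde B),\qquad \|b\|_*^2=b^\top\hat\Omega^{-1}b.$$
Replace $A$ by $\{k:\|\tilde b_k\|_*^2>3C_1\omega/n\}$.

*Step 4.* Call the final set $\hat S$. Return the least squares fit $\hat B$ on $X_{\hat S}$, using all $n$ rows.

Alternating growth and pruning is familiar from Needell and Tropp (2009). The credits resemble the covering method of Bar-Yehuda and Even (1981). The search uses $O(n\log n)$ matrix products and singular value decompositions, and it does not use $s$ or $\Gamma$.

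### 3.4 Oracle property of the computed estimator

**THEOREM 1.** *For every $\varepsilon,h\in(0,1)$ and $\kappa\ge1$, the constants of Section 3.3 can be chosen, depending only on $(\varepsilon,h,\kappa)$, so that the following holds. Assume (1), that $\Gamma$ is nonsingular, that $n\ge3$, and that*
$$s\le(1-\varepsilon)n,\qquad n\ge C_0\,\omega\log n, \tag{4}$$
$$d(R)\ge\omega\min\{C_0|R|/n,\ h\}\quad\text{for every }R\subseteq S. \tag{5}$$

*(a) With probability at least $1-3e^{-\ell}$, $\hat S=S$ and $\hat B=\hat B^{\rm or}$.*

*(b) Put $\eta=\sqrt{\operatorname{tr}\Gamma}+2\sqrt{\ell\|\Gamma\|}$, and suppose also that*
$$\lambda>\frac{2\|\Psi\|\eta}{\sqrt n},\qquad \min_{k\in S}\|b_k\|>a\lambda+4\eta\sqrt{\frac{\kappa}{\varepsilon n}}. \tag{6}$$
*With probability at least $1-4e^{-\ell}$, $\hat B$ equals $\hat B^{\rm or}$ and is a strict local minimizer of (2).*

*(c) Consider a sequence of problems satisfying the assumptions of (a), with $\varepsilon,h,\kappa$ fixed and $\ell\to\infty$. Let $M_1,M_2$ be deterministic matrices with fixed numbers of columns, such that $M_1^\top\Sigma_{SS}^{-1}M_1=I$ and $M_2^\top\Gamma M_2=I$. Then*
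$$\sqrt{n-s}\;M_1^\top(\hat B_S-B_S)M_2$$
*converges in distribution to a matrix of independent standard normal variables.*

If $s>n$, then $X_S$ has a nontrivial kernel and even the oracle cannot identify $B_S$. The limiting ratio one in (4) is therefore best possible.

Suppose that $K,q,T$ and $B$ are fixed, and that the errors are i.i.d. with mean zero and variance $\sigma^2>0$. If $\lambda\to0$, $\sqrt n\lambda\to\infty$ and $\ell\to\infty$ slowly enough, then (4)–(6) hold with probability tending to one. The limiting covariance of $\sqrt{nT}(\hat B_S-B_S)$ is $\sigma^2\Sigma_{SS}^{-1}\otimes\Psi^{-1}$. This recovers the oracle property of Wang, Chen and Li (2007) for Gaussian designs.

The theorem also yields confidence intervals. For $k\in S$ and $\varphi(t)\ne0$, take the ordinary least squares Student interval for $\varphi(t)^\top b_k$, from the regression of $Y\varphi(t)$ on $X_{\hat S}$. Its coverage is within $3e^{-\ell}$ of the nominal level.

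## 4 EXAMPLES

Condition (5) needs no variety among the curves when $s$ is small. When $s$ is comparable to $n$, it needs only logarithmically many directions if $q$ is of order $\log K$. We take $C_0$ larger than a suitable absolute constant.

**PROPOSITION 1.** *Let $n\ge3$, $n\ge C_0\omega\log n$ and $0\prec\Gamma\preceq\Gamma_0$.*

*(a) Condition (5) holds if $s\le n/(2C_0\omega)$ and $b_k^\top\Gamma_0^{-1}b_k\ge2C_0\omega/n$ for all $k\in S$.*

*(b) Suppose that $q\ge C_0\ell$ and that any $q$ or fewer of the relevant $b_k$ are linearly independent. Then (5) holds when $\|\Gamma\|$ is below a positive threshold depending on $B$ and $h$.*

*(c) Suppose that $q\ge C_0\ell$ and $h\le1/36$. Let $b_k=\alpha_k\Gamma_0^{1/2}g_k$ for $k\in S$, with $g_k$ independent $N(0,I_q)$. With probability at least $1-e^{-\ell}$, condition (5) holds simultaneously for all amplitudes satisfying $\alpha_k^2\ge576C_0/n$.*

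For $q=O(\log K)$, part (a) is the familiar range $n\gtrsim s\log K$, with squared signal of order $(\log K)/n$. Part (c), with $q$ of order $\log K$, keeps this order of signal and allows $s=(1-\varepsilon)n$. Its smallest signals have the same order as the oracle's own estimation error when $\Gamma$ is comparable to $\Gamma_0$. If $\Gamma_0$ is well conditioned, (6) can be met at that order too.

## 5 CONCLUSIONS AND DISCUSSION

For correlated Gaussian designs and sufficiently varied coefficient curves, the gSCAD oracle solution can be found with only a small proportion of observations beyond those the oracle needs.

The result has limits. The original fixed-dimensional theorem does not require a Gaussian design, whereas our proof does, and binding probabilities are not Gaussian. We identify a particular local minimizer of (2). We do not claim that it is global, or that the original iteration reaches it from a ridge start. The constants grow rapidly with $\kappa$ and $1/\varepsilon$, and we make no claim about performance at practical sample sizes.

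## SUPPLEMENTARY MATERIALS: PROOFS

### S.1 Preliminaries

We use three facts.

**(F1)** If a closed set has standard Gaussian measure at least $1/2$, a standard Gaussian vector lies within distance $\sqrt{2x}$ of it with probability at least $1-e^{-x}$ (Borell, 1975).

**(F2)** The singular values of a $p\times r$ standard Gaussian matrix, $p\ge r$, lie within $\sqrt r+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). For fixed $M$ and standard Gaussian $g$, Gaussian concentration gives $\|M^\top g\|\le\|M\|_F+\sqrt{2x}\|M\|$ with probability at least $1-e^{-x}$.

**(F3)** For matrices of the same size and full column rank,
$$\|\operatorname{pol}(M)-\operatorname{pol}(M')\|_F\le2\|M-M'\|_F/\sigma_{\min}(M').$$
To see this, call the polar factors $P,P'$. Then
$$\langle P'-P,M'\rangle=\tfrac12\operatorname{tr}\{(P'-P)^\top(P'-P)(M'^\top M')^{1/2}\}\ge\tfrac12\sigma_{\min}(M')\|P'-P\|_F^2.$$
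Likewise $\langle P-P',M\rangle\ge0$. Add the two inequalities and apply Cauchy–Schwarz.

Clipping is the Frobenius projection onto an operator norm ball, so it is 1-Lipschitz. It preserves zero rows and commutes with right multiplication by orthogonal matrices.

After Step 1, $X$ still satisfies (1) and is independent of the rotated errors. These have the law of $\sqrt n\operatorname{pol}(G)F$, where $G$ is $n\times q$ standard Gaussian and $F=\Gamma^{1/2}$. The matrices inverted by the algorithm are nonsingular almost surely.

Call $A$ *$u$-admissible* if
$$|S\setminus A|\le u,\qquad |A\setminus S|\le\min(2u,\varepsilon n/2).$$
There are at most $e^{3u\ell}$ such sets. Each has $|A|\le(1-\varepsilon/2)n$ and $N\ge\varepsilon n/4$.

Let $V$ be the conditional covariance of a row of $X_{A^c}$ given $X_A$. Then $\kappa^{-1}I\preceq V\preceq I$. Define
$$\Omega_A=\Gamma+B_{A^c}^\top VB_{A^c},\qquad w_k=b_k^\top\Omega_A^{-1}b_k\ \ (k\notin A),\qquad w(A)=\sum_{k\notin A}w_k.$$
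Thus $w_k=0$ for every irrelevant $k$, whatever its correlation with the response.

An invertible linear change of the response coordinates multiplies $\hat Y$ on the right by an orthogonal matrix. It leaves the scores, the pruning statistics, $w_k$ and $d(R)$ unchanged. When studying a fixed $A$, we may therefore assume
$$\Omega_A=F^\top F+B_{A^c}^\top VB_{A^c}=I,\qquad w(A)=\|B_{A^c}\|_F^2. \tag{7}$$

### S.2 Accuracy of the scores

**LEMMA 1.** *Given $\delta\in(0,1)$, there are $J,m_0,\Lambda,C'$, depending only on $(\delta,\varepsilon,\kappa)$, with the following property. Suppose $\omega\ge\max(q,C'\ell)$ and $n\ge C'\omega$. For each $u\in[1,n]$, with probability at least $1-e^{-2u\ell}$, every $u$-admissible $A$ satisfies*
$$\sum_{k\notin A}|\hat w_k-w_k|\le\delta\{w(A)+u\omega/n\}.$$

*Proof.* Choose $J\ge1$, then $m_0\ge1$, then $\gamma>0$, so that
$$(1-\kappa^{-1})^J\le\delta/12,\qquad J^2/\sqrt{m_0}\le\delta/12,\qquad J\sqrt{2\gamma}\le\delta/12. \tag{8}$$
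In this proof, $C$ denotes constants depending only on $\varepsilon,\kappa,J,m_0$. We have $n\le C\nu$ and $m\le Cu\le Cn$.

Fix $A$, assume (7), and write $B$ for $B_{A^c}$. Put $z=w(A)+u\omega/n$. Conditionally on $X_A$, the rows of $Z$ are independent $N(0,V)$. By rotation invariance we may write
$$U^\top Y=ZB+G_1Q_1F,\qquad Q_1=(G^\top G/n)^{-1/2},$$
where $G$ is independent of $Z$ and $G_1$ consists of its first $N$ rows.

Fix $j\le J$ and deterministic sets $D_1,\dots,D_{j-1},D$ of size at most $m$. We first study (3) with these sets imposed. Its population version is
$$\bar W_j=\bar\Theta_{j-1}+V(B-\bar\Theta_{j-1}),\qquad\bar\Theta_j=\Pi_{D_j}\bar W_j,\qquad\bar\Theta_0=0.$$
Since $\|I-V\|\le1$ and $\|VB\|\le1$, we have $\|\bar W_j\|\le J$ and $\|\bar W_j\|_F\le J\sqrt z$.

*Part 1: ideal responses.* Omit clipping and replace $\hat Y$ by $Y^*=ZB+G_1F$. The rows of $(Z,Y^*)$ are independent and Gaussian, and those of $Y^*$ have identity covariance. The two chains are independent, and each has mean $\bar W_j$.

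Fix a chain and a unit vector $v\in\mathbb R^q$. The error $e_j=(W_j-\bar W_j)v$, with $e_0=0$, satisfies
$$e_j=(I-V)\Pi_{D_{j-1}}e_{j-1}+\zeta_j,$$
where $\zeta_j$ has mean zero given the earlier batches. For a centered jointly Gaussian vector $\xi$ and scalar $r$,
$$\operatorname{Cov}(\xi r)=\operatorname{Var}(r)\operatorname{Cov}(\xi)+\operatorname{Cov}(\xi,r)\operatorname{Cov}(\xi,r)^\top\preceq2\operatorname{Var}(r)\operatorname{Cov}(\xi).$$
The conditional covariance of $\zeta_j$ is thus at most $4(1+\|\Theta_{j-1}v\|^2)I/\nu$. Consequently,
$$\|\operatorname{Cov}e_j\|\le\|\operatorname{Cov}e_{j-1}\|+\frac4\nu\left(1+J^2+m\|\operatorname{Cov}e_{j-1}\|\right).$$
Induction gives $\|\operatorname{Cov}e_j\|\le C/n$. As $v$ is arbitrary, every row of $W_j$ has covariance at most $(C/n)I_q$.

Let $f^*_{jk}$ be the inner product of the two ideal rows. It has mean $\|(\bar W_j)_k\|^2$ and variance at most $C\{\|(\bar W_j)_k\|^2/n+q/n^2\}$. Since $m/n\le Cz/\omega$,
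$$\mathbb E\sum_{k\in D}\left|f^*_{jk}-\|(\bar W_j)_k\|^2\right|\le C\left(\sqrt{mz/n}+m\sqrt q/n\right)\le Cz/\sqrt\omega. \tag{9}$$

Without clipping, the map from the responses to $(W_j^c)_D$ is left multiplication by a matrix $L^c$ depending only on $Z$. The covariance bound, applied also with $B=0$ and $F=I$, gives
$$\mathbb E\left(\|L^cY^*\|_F^2+\|L^cG_1\|_F^2\right)\le Cz. \tag{10}$$

*Part 2: a typical set.* By Markov's inequality and (F2), the standard Gaussian pair $(ZV^{-1/2},G)$ lies with probability at least $1/2$ in a closed set $\mathcal T$ on which:

- the quantities inside the expectations in (9) and (10) satisfy those bounds, with larger constants;
- the singular values of $G/\sqrt n$, $G_1/\sqrt N$ and $Y^*/\sqrt N$ are within $C\sqrt{q/n}$ of one;
- $\|Z_{D_1\cup\dots\cup D_{j-1}\cup D}\|\le C\sqrt n$.

For $C'$ large, on $\mathcal T$ we have
$$\hat Y=\{Y^*+G_1(Q_1-I)F\}Q_2,\qquad \|Q_1-I\|+\|Q_2-I\|\le C\sqrt{q/n},$$
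where $Q_2=(Y^\top UU^\top Y/N)^{-1/2}$. Hence
$$\|L^c\hat Y-L^cY^*\|_F\le C\sqrt{qz/n}. \tag{11}$$
Also $\|\hat Y\|=\sqrt N$. Together with the bound on $Z$, this bounds the operator norms of the unclipped iterates $\Theta^c_1,\dots,\Theta^c_{j-1}$ by $C$, and those of the residuals by $C\sqrt\nu$. Choose $\Lambda$ above these constants. Clipping is then inactive on $\mathcal T$.

*Part 3: extension from the typical set.* By (F1), with probability at least $1-e^{-x}$ there is a point of $\mathcal T$ within distance $\rho=\sqrt{2x}$. Mark its quantities with primes. Two applications of (F3) give
$$\|Z-Z'\|_F+\|\hat Y-\hat Y'\|_F\le C\rho.$$
In any batch, let $r$ denote the clipped residual. Use the identities
$$Z\Theta-Z'\Theta'=(Z-Z')\Theta+Z'(\Theta-\Theta'),$$
$$Z^\top r-Z'^\top r'=(Z-Z')^\top r+Z'^\top(r-r').$$
Clipping ensures $\|\Theta\|\le\Lambda$ and $\|r\|\le\Lambda\sqrt\nu$. Only columns of $Z'$ in the imposed sets are needed, and these have operator norm at most $C\sqrt n$. Induction therefore gives $\|r-r'\|_F\le C\rho$ and $\|\Theta-\Theta'\|_F\le C\rho/\sqrt n$ at each step. Finally,
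$$\|(W_j^c)_D-(W_j^c)'_D\|_F\le C\rho/\sqrt n. \tag{12}$$

There are at most $Je^{(3u+Jm)\ell}$ choices of $A$, $j$ and the imposed sets. Take $x=Cu\ell$ large enough that the total failure probability is at most $e^{-2u\ell}$. Then $\rho^2/n\le Cz\ell/\omega$. Combining the bounds on $\mathcal T$ with (11), (12) and Cauchy–Schwarz gives
$$\sum_{k\in D}\left|f_{jk}-\|(\bar W_j)_k\|^2\right|\le C\left(\omega^{-1/2}+\sqrt{q/n}+\sqrt{\ell/\omega}\right)z\le\gamma z, \tag{13}$$
once $C'$ is large. This holds for all choices at once. In particular, it holds for the sets chosen by the algorithm and every $D$ of size at most $m$.

*Part 4: convergence of the population version.* Let $R=S\setminus A$. If $R\setminus D_j$ is nonempty, then $m\ge m_0u$. Each $f_{jk}$ with $k\notin D_j$ is at most the average over $D_j$, which is at most $(J^2+\gamma)z/m$. Applying (13) to $R\setminus D_j$ gives
$$\|(\bar W_j)_{R\setminus D_j}\|_F^2\le(2\gamma+J^2/m_0)z.$$
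Now
$$\bar\Theta_j-B=\Pi_{D_j\cup R}(I-V)(\bar\Theta_{j-1}-B)-\Pi_{R\setminus D_j}\bar W_j.$$
Iterating and using (8), we get $\|\bar\Theta_J-B\|_F\le\delta\sqrt z/4$. Hence
$$\sum_k\left|\|(\bar\Theta_J)_k\|^2-w_k\right|\le\tfrac\delta4\left(2+\tfrac\delta4\right)z.$$
Add (13) with $j=J$ and $D=D_J$. Taking positive parts cannot increase the error, so the total is at most $\delta z$. ∎

### S.3 Accuracy of pruning

**LEMMA 2.** *There are $C_1,C''$, depending only on $(\varepsilon,\kappa)$, with the following property. Suppose $\omega\ge\max(q,\ell)$ and $n\ge C''\omega\log n$. Outside an event of probability at most $e^{-\ell}+2\sum_{i\le i^*}e^{-2u_i\ell}$, whenever Step 3 is entered with a $u$-admissible $A$,*
$$\sum_{k\in D}\|\tilde b_k-b_k\|_*^2\le C_1\{w(A)+u\ell/n+|D|\omega/n\}\quad\text{for all }D, \tag{14}$$
$$d(D)\le C_1\Big\{w(A)+u\ell/n+\sum_{k\in D}\|b_k\|_*^2\Big\}\quad\text{for all }D\subseteq S. \tag{15}$$

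*Proof.* Here $c,C>0$ depend only on $(\varepsilon,\kappa)$. We first prove the inequalities with $\hat\Omega$ replaced by
$$\Omega^\circ=\Gamma+(\tilde B-B)^\top\Sigma(\tilde B-B).$$

Fix $A$ and $D$, and assume (7). Let $B^\circ$ be supported on $A$, with $B^\circ_A=B_A+\Sigma_{AA}^{-1}\Sigma_{AA^c}B_{A^c}$. On the training rows,
$$Y^\circ:=Y-XB^\circ=Z_0B_{A^c}+E_{\rm train},$$
where $Z_0$ has independent $N(0,V)$ rows, and $X_A,Z_0,G$ are independent.

Put $H=\tilde B-B^\circ$. It is supported on $A$ and equals $X_A^+Y^\circ$ there, where $X_A^+=(X_A^\top X_A)^{-1}X_A^\top$. If $A$ is empty, $H=0$. The rows of $\Sigma(B^\circ-B)$ in $A$ vanish, and $(B^\circ-B)^\top\Sigma(B^\circ-B)=B_{A^c}^\top VB_{A^c}$. Thus
$$\Omega^\circ=I+H^\top\Sigma H,\qquad\|B^\circ-B\|_F^2\le\kappa w(A). \tag{16}$$

*Part 1: a decomposition of $H$.* With probability at least $1/2$,
$$\sigma_{\min}(X_A)\ge c\sqrt n,\quad \|X_A\|+\|Y^\circ\|\le C\sqrt n,\quad\sigma_{\min}(G)\ge\sqrt n/2,\quad\|H_D\|_F^2\le C|D|q/n.$$
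The first three bounds follow from (F2). The last follows from Markov's inequality given $X_A$, because $\mathbb E\,Y^\circ Y^{\circ\top}=qI$.

Apply (F1) to the underlying standard Gaussian matrices, and use (F3). With probability at least $1-e^{-x}$, the matrix $(X_A,Y^\circ)$ is within Frobenius distance $C\sqrt x$ of a matrix $(X',Y')$ satisfying these bounds.

Split the difference by its singular values at the level $c\sqrt n/2$. The part above this level has rank $r\le Cx/n$. Add the other part to $(X',Y')$ to obtain $(X'',Y'')$.

Along the segment from $(X',Y')$ to $(X'',Y'')$, the smallest singular value of the design is at least $c\sqrt n/2$, and both operator norms are at most $C\sqrt n$. Differentiating the least squares formula shows that it is $C/\sqrt n$-Lipschitz in Frobenius norm on this segment.

Passing from $(X'',Y'')$ to $(X_A,Y^\circ)$ changes the inverse Gram matrix by rank at most $2r$. The same holds for the matrix of cross-products. Taking $H_1=(X'')^+Y''$, extended by zero rows, we obtain
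$$H=H_1+H_2,\quad\|H_1\|\le C,\quad\|(H_1)_D\|_F^2\le C\frac{|D|q+x}{n},\quad\operatorname{rank}H_2\le\frac{Cx}n. \tag{17}$$
Take $x=(5u+3|D|)\ell$. Such a decomposition then exists for every admissible $A$ and every $D$, except with probability $2e^{-2u\ell}$.

*Part 2: the two inequalities.* By (16), $\Omega^\circ\succeq I$ and $\Omega^\circ\succeq(I+H_D^\top H_D)/\kappa$. Therefore
$$\|(\tilde B-B)_D(\Omega^\circ)^{-1/2}\|_F^2\le2\kappa w(A)+2\kappa\sum_i\frac{\sigma_i(H_D)^2}{1+\sigma_i(H_D)^2}.$$
By the Eckart–Young theorem, the last sum is at most $\operatorname{rank}H_2+\|(H_1)_D\|_F^2$. This proves (14) for $\Omega^\circ$.

For (15), use the decomposition (17) belonging to the empty set $D$. Since $\operatorname{tr}(I-\Gamma)\le w(A)$, at most $2w(A)$ eigenvalues of $\Gamma$ are below $1/2$. Intersect the span of the other eigenvectors with $\ker H_2$. This subspace has codimension $r'\le2w(A)+Cu\ell/n$, and on it $v^\top\Omega^\circ v\le Cv^\top\Gamma v$.

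By the min–max principle, there is an orthogonal projection $P$ of corank at most $r'$ with
$$P\preceq C\,\Gamma^{1/2}(\Omega^\circ)^{-1}\Gamma^{1/2}.$$
For any $D\subseteq S$, put $M=\Gamma^{-1/2}B_D^\top B_D\Gamma^{-1/2}$. Then
$$d(D)=\operatorname{tr}\{M(I+M)^{-1}\}\le r'+\operatorname{tr}(PM)\le r'+C\sum_{k\in D}b_k^\top(\Omega^\circ)^{-1}b_k.$$

*Part 3: validation.* Apply (F2) to $G$ and to its rows in block $i$. Except with probability $Ce^{-cn_1}$,
$$\Gamma/2\preceq E^{(i)\top}E^{(i)}/n_1\preceq2\Gamma.$$
Condition on all the rotated errors, the training rows and the earlier blocks. Then $\tilde B$ is fixed, and $X^{(i)}(\tilde B-B)$ has the law of $G_2(\Omega^\circ-\Gamma)^{1/2}$, with $G_2$ an $n_1\times q$ standard Gaussian matrix.

Apply (F2) to $G_2$ and to $\operatorname{pol}(E^{(i)})^\top G_2$. Except with probability $Ce^{-cn_1}$, the Gram matrix of $(\operatorname{pol}(E^{(i)}),G_2/\sqrt{n_1})$ is within $1/2$ of the identity. It follows that
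$$\Omega^\circ/4\preceq\hat\Omega\preceq4\Omega^\circ.$$
Here $i^*\le1+\log n$, so $n_1\ge cn/\log n\ge cC''\omega$. For large $C''$ this justifies the uses of (F2), and the total failure probability $Ci^*e^{-cn_1}$ is at most $e^{-\ell}$. ∎

### S.4 Proof of Theorem 1

Take $C_1$ from Lemma 2 and set
$$C_2=C_1(2+12C_1),\qquad\theta=\min\{\varepsilon/8,\ h/(2C_2)\},\qquad\delta=\theta^2/20.$$
Take $J,m_0,\Lambda,C'$ from Lemma 1. Finally, take $C_0\ge\max(C',C'',C_2,1/\theta)$ sufficiently large.

**Part (a).** The conclusions of both lemmas hold in all rounds, except with probability
$$e^{-\ell}+3\sum_{i\le i^*}e^{-2u_i\ell}\le3e^{-\ell}.$$
On this event, we show by induction that round $i$ starts with $|A\triangle S|\le u_i$ and $|A\setminus S|\le\varepsilon n/4$. This holds in the first round. Write $u=u_i$, $y=u\omega/n$ and $\hat w=\sum_k\hat w_k$.

Suppose the current set is admissible and Step 2 continues, so that $\hat w>\theta y/4$. Lemma 1 gives
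$$w(A)+y\le2(\hat w+y)\le10\hat w/\theta.$$
The scores of the irrelevant indices therefore sum to at most $10\delta\hat w/\theta=\theta\hat w/2$. So the irrelevant indices receive at most $\theta$ times as much credit as the relevant ones.

The relevant indices receive at most $u$ units of credit during the round, and each added index has received one unit. Hence at most $\theta u$ irrelevant indices have been added at any time. By induction over the additions, every set visited is admissible and the search is never abandoned.

Each repetition adds an index, so Step 2 ends. At that point $\hat w\le\theta y/4$, and Lemma 1 gives $w(A)\le\theta y$. Since $\ell\le\theta\omega$,
$$w(A)+u\ell/n\le2\theta u\omega/n.$$

Let $\tau=3C_1\omega/n$, and define
$$\mathcal D_1=\{k:\|\tilde b_k-b_k\|_*^2>\tau\},\qquad \mathcal D_2=\{k\in S:\|b_k\|_*^2\le4\tau\}.$$
By the triangle inequality, Step 3 classifies every index outside $\mathcal D_1\cup\mathcal D_2$ correctly. Inequality (14) gives $3|\mathcal D_1|\le2\theta u+|\mathcal D_1|$, so $|\mathcal D_1|\le\theta u$.

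Suppose $|\mathcal D_2|>\theta u$, and choose $D\subseteq\mathcal D_2$ of size $\lfloor\theta u\rfloor+1$. Then (15) gives $d(D)<C_2|D|\omega/n$. But $C_2\le C_0$ and $C_2|D|/n\le C_2(\theta+1/n)\le h$. This contradicts (5).

The new set thus differs from $S$ in at most $2\theta u\le u_{i+1}\le\varepsilon n/4$ indices. This completes the induction. Since $u_{i^*+1}<1$, we have $\hat S=S$.

**Part (b).** The oracle fit is unchanged by the rotation, so we return to the original data with $E$ fixed. Let $P_A^\perp$ project onto the orthogonal complement of the columns of $X_A$, and let $x_k$ be column $k$ of $X$.

For $k\notin S$, condition on $X_S$ and apply (F2). Except with probability $e^{-2\ell}$,
$$\|E^\top P_S^\perp x_k\|\le\sqrt n\,\eta.$$

For $k\in S$, put $v=P^\perp_{S\setminus\{k\}}x_k$, so that $\hat b_k^{\rm or}-b_k=E^\top v/\|v\|^2$. The direction of $v$ is uniform, and $\|v\|^2$ is a $\chi^2_{n-s+1}$ variable times a constant at least $1/\kappa$. Represent the direction as $g/\|g\|$ and use (F2). Except with probability $e^{-2\ell}+4e^{-c\varepsilon n}$,
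$$\|E^\top v\|/\|v\|\le2\eta,\qquad\|v\|\ge\tfrac12\sqrt{\varepsilon n/\kappa}.$$
For large $C_0$, these failure probabilities sum over $k$ to at most $e^{-\ell}$.

On the remaining event, (6) gives $\|\hat b^{\rm or}_k\|>a\lambda$ for all $k\in S$. For all sufficiently small $\Delta$,
$$Q(\hat B^{\rm or}+\Delta)-Q(\hat B^{\rm or})\ge\frac1n\|X\Delta\Psi^{1/2}\|_F^2+\Big(\lambda-\frac{2\|\Psi\|\eta}{\sqrt n}\Big)\sum_{k\notin S}\|\Delta_k\|.$$
This is positive for $\Delta\ne0$, because $X_S$ has full column rank. Combine this with part (a).

**Part (c).** By (a), it suffices to treat $\hat B^{\rm or}$. Let $M_1$ have $r$ columns and put $W=X_S(X_S^\top X_S)^{-1}M_1$. Then
$$M_1^\top(\hat B^{\rm or}_S-B_S)M_2=(W^\top W)^{1/2}\operatorname{pol}(W)^\top EM_2.$$
The matrix $(W^\top W)^{-1}$ is Wishart with $n-s+r$ degrees of freedom and identity scale (Muirhead, 1982, Theorem 3.2.11). Hence $(n-s)W^\top W\to I$ in probability.

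By rotation invariance, $\operatorname{pol}(W)$ is uniform. So $\operatorname{pol}(W)^\top EM_2$ has the law of
$$(G_3^\top G_3/n)^{-1/2}\,G_3^\top(EM_2/\sqrt n),$$
where $G_3$ is $n\times r$ standard Gaussian. The first factor tends to $I$. The remaining product is standard Gaussian, because $EM_2/\sqrt n$ has orthonormal columns. Slutsky's lemma completes the proof. ∎

For the confidence interval in Section 3.4, rotation invariance of $X_S$ lets us replace $E\varphi(t)$ by a uniform vector of the same length. The oracle Student statistic does not depend on that length. It therefore has the same $t_{n-s}$ law as under Gaussian errors, by the classical symmetry argument (see Efron, 1969). Part (a) gives the stated coverage.

### S.5 Proof of Proposition 1

(a) Put $t=\sum_{k\in R}b_k^\top\Gamma_0^{-1}b_k$, so that $d(R)\ge t/(1+t)$. We have $t\ge t_0:=2C_0|R|\omega/n$ and $t_0\le1$. Hence $d(R)\ge t_0/2$.

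(b) Here $\omega=q$, and $d(R)\to\min(|R|,q)$ as $\|\Gamma\|\to0$. The right side of (5) is at most $\max(h,1/2)\min(|R|,q)$. There are finitely many $R$.

(c) By monotonicity and a change of coordinates, it suffices to take $\Gamma=\Gamma_0=I$ and $\alpha_k^2=\alpha^2=576C_0/n$. Fix $R$ of size $u\ge1$. Put $p=\max(u,q)$ and $r=\lceil\min(u,q)/9\rceil$.

After transposing if necessary, the matrix with rows $g_k$, $k\in R$, contains a $p\times r$ standard Gaussian submatrix. Since $q$ is large, (F2) shows that its smallest singular value is at least $\sqrt p/2$ with probability at least $1/2$. By (F1), except with probability $e^{-rp/64}\le e^{-uq/576}$, the submatrix is within Frobenius distance $\sqrt{rp/32}$ of a matrix with that property.

The vector of singular values is 1-Lipschitz in Frobenius norm. So at least $r/2$ singular values are at least $\sqrt p/4$, and
$$d(R)\ge\frac r4\min\Big(1,\frac{\alpha^2p}{16}\Big)\ge\min\Big(\frac u{36},\frac q{36},\frac{C_0uq}n\Big)\ge q\min\Big(h,\frac{C_0u}n\Big).$$
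The last step uses $C_0q/n\le1/\log n\le1/36$, which holds for large $C_0$. Finally, $\sum_{u\ge1}K^ue^{-uq/576}\le e^{-\ell}$. ∎
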